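# NEARLY MINIMAX INVERSE ESTIMATION BY CONVEX PROGRAMMING, WITH APPLICATION TO ARBITRARY ERRORS ON COUNTABLE GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown distribution on a countable group is to be recovered, in squared $\ell^2$ loss, from $n$ observations perturbed by errors with a known but arbitrary law. We construct an estimator whose maximal risk is at most $C\kappa^{-1}\log^2 n$ times the minimax risk, where $\kappa$ is the largest error probability and $C$ is absolute. It is computable in polynomial time on finite groups, and on $\mathbb Z^d$ for fixed $d$ if the error has a moment of some positive order. Up to powers of $\kappa$ and $\log n$, the minimax risk is the squared radius of a largest Euclidean ball satisfying two $\ell^1$ constraints. These results follow from an abstract theorem: if the input is dominated by a randomization of the output, a van Trees bound is attained, up to logarithms, by linear estimators chosen sequentially with matrix exponential weights. The theorem also covers arbitrary errors on second countable locally compact Abelian groups, for classes of densities whose roughness is bounded by their local mass.

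*Key words and phrases:* Abstract inverse estimation, deconvolution, minimax risk, van Trees inequality, matrix exponential weights, Bernstein width.

## 1. Introduction and preliminaries

This paper is about recovering a distribution from indirect observations, and above all about deconvolution on a group when the error law is known but subject to no regularity conditions. The groups include $\mathbb Z^d$, the cube $\mathbb Z_2^d$, permutation groups and free groups. For suitable smoothness classes they also include $\mathbb R^d$, $\mathbb T^d$ and $\mathbb Q_p$.

In the abstract model $\mathbb S$ and $\mathbb X$ are standard Borel spaces. A Markov kernel $K$ from $\mathbb S$ to $\mathbb X$ is given, with all $K(z,\cdot)$ dominated by a $\sigma$-finite measure $\mu$. The input $\theta$ is a finite signed measure on $\mathbb S$ whose output $K\theta$ is a probability measure. We observe a random sample $X_1,\dots,X_n$ from $K\theta$, where $n\ge2$, and estimate

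$$T\theta:=\int T(z)\,d\theta(z). \tag{1.1}$$

Here $T$ is a measurable map from $\mathbb S$ into the unit ball of a real separable Hilbert space $\mathbb H$. The minimax risk over a class $\Theta$ is

$$R_n(\Theta):=\inf_{\hat T}\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat T-T\theta\|^2 .$$

Our one structural assumption is that, for some Markov kernel $L$ from $\mathbb X$ back to $\mathbb S$ and some $B\ge1$,

$$|\theta|\le B\,u_\theta,\qquad\text{where}\quad u_\theta:=LK\theta. \tag{1.2}$$

This says that the data show roughly where the mass of the input lies. It does not even make $K$ injective.

*Example 1.1.* Let $\mathbb G$ be a countable group with at least two elements, not necessarily Abelian. Let $X=ZE$, where $Z$ and $E$ are independent with laws $\theta$ and $w$, so that $K\theta=\theta*w$. Take $\mathbb H=\ell^2(\mathbb G)$ and $T(z)=\delta_z$, so that $T\theta=\theta$. Put $\kappa:=\max w=w(y_0)$, and let $L$ send $x$ to $xy_0^{-1}$. Then

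$$LK\theta\ge\kappa\theta\qquad\text{and}\qquad KL\theta\ge\kappa\theta \tag{1.3}$$

for every distribution $\theta$. Hence (1.2) always holds, with $B=1/\kappa$. In this example $R_n$ denotes the minimax risk over all distributions.

*Example 1.2.* On $\mathbb R^d$ let $\psi$ be the density proportional to $(1+|x|)^{-d-1}$. For $s>d/2$ consider the densities with $|(1-\Delta)^{s/2}\theta|\le B\,\psi*\theta$. This class is convex and translation invariant. When $s$ is even, any compactly supported $C^s$ density belongs to it for large $B$, together with all mixtures of its translates. In Section 3 it is brought into the form (1.2) for every error law.

Van Rooij and Ruymgaart (2001) sought one construction that is rate optimal for convolutions on all locally compact Abelian groups. They compared spectral cut-off of the inverse of $K^*K$ with a van Trees bound in spectral coordinates. The two agree under conditions that tie the parameter set and the Fisher information to the symbol of the operator. In Example 1.1 their rate would be of the order

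$$I_n:=\int\min\Big(1,\frac1{n\lambda}\Big)\,d\nu(\lambda), \tag{1.4}$$

where $\nu$ is the spectral measure of $K^*K$ at a point mass. Without such conditions $I_n$ can be far larger than $R_n$, as Section 4 shows. This leaves two questions: what is the minimax risk for a general error law, and can a feasible procedure attain it?

We answer both for Example 1.1, up to logarithms. Theorem 3.1 gives an estimator with

$$\sup_\theta\mathbf E_\theta\|\hat\theta-\theta\|_2^2\le C\kappa^{-1}(\log n)^2R_n$$

for every $\mathbb G$, $w$ and $n$. By Theorem 3.2 it runs in polynomial time on finite groups, and on groups of polynomial growth when $w$ has some moment. Theorem 3.3 replaces (1.4) by a geometric quantity that is valid for every $w$. Theorem 3.4 is an adaptive version, and Theorem 3.5 treats nondiscrete groups.

Most work on errors whose Fourier transform has zeros concerns the line and assumes a specific zero structure; see Hall and Meister (2007), Delaigle and Meister (2011), and Belomestny and Goldenshluger (2021). For arbitrary operators the theory is essentially complete for a single linear functional (Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)).

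For recovery of the whole input the closest result is that of Juditsky and Nemirovski (2018). They show, by duality with Gaussian priors, that linear estimators are nearly minimax in Gaussian noise over ellitopes, such as intersections of ellipsoids. Their polyhedral estimators (Juditsky and Nemirovski (2020)) apply to discrete observations as well, but the accompanying optimality theory does not cover the simplex. Zhang (2013) treats $\ell^1$ balls with an arbitrary design, for prediction loss. Neykov (2025) gives efficient nearly minimax estimators for certain type 2 bodies, which exclude $\ell^1$ balls, and gives evidence that this is impossible for general convex bodies. To our knowledge no efficient estimator was known to be nearly minimax for all errors, even for all finitely supported errors on $\mathbb Z^2$.

Several ingredients are borrowed. The duality in Lemma 2.1 follows Juditsky and Nemirovski (2018) in spirit. Matrix exponential weights come from Tsuda *et al.* (2005) and Arora and Kale (2016), and were used in robust estimation by Dong *et al.* (2019). Choosing an estimating function afresh at each step by convex programming appears in Lattimore and Szepesvári (2020). The trace exponential method is that of Ahlswede and Winter (2002); see Tropp (2011) for martingales. The new point is that (1.2) lets the data reveal the directions in which bias may be accumulating. Each observation then needs small bias only in those directions.

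We do not determine the exact logarithmic factors. On nondiscrete groups we make no claim about running time, and ordinary Sobolev balls on $\mathbb R^d$ are not covered. Example 4.4 shows that the dependence on $B$ cannot be dropped from the abstract theorem.

Throughout, $c$ and $C$ are positive absolute constants, $\preceq$ is the order of symmetric operators, and $K^*m(z):=\int m(x)K(z,dx)$. We use the Golden–Thompson inequality $\operatorname{tr}e^{S+D}\le\operatorname{tr}(e^Se^D)$ for symmetric matrices. We also use the minimax theorem of Fan (1953): $\min_x\sup_yf=\sup_y\min_xf$ if $f$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set.

## 2. Near optimality in the general abstract model

Let $u$ be a probability measure on $\mathbb S$. Let $Z$ have law $u$, and let $X$ have conditional law $K(Z,\cdot)$. For a measurable $a:\mathbb S\to\mathbb R^k$ with Euclidean norm $|a|\le1$, put

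$$s(X):=\mathbf E(a(Z)\mid X),\qquad J:=\mathbf E\,s(X)s(X)^\top,\qquad Ag:=\mathbf E\,T(Z)\langle a(Z),g\rangle, \tag{2.1}$$

for $g\in\mathbb R^k$. Thus $J$ is the information matrix, and $A$ the derivative of the estimand, for the perturbations $(1+\langle a,g\rangle)u$. Using the Hilbert–Schmidt norm, define

$$V_n(u):=\sup_{k,a}\|A(I+nJ)^{-1/2}\|_{HS}^2,\qquad V_n(\mathcal U):=\frac1n\vee\sup_{u\in\mathcal U}V_n(u). \tag{2.2}$$

Here and below $\mathcal U$ is a nonempty convex set of probability measures on $\mathbb S$. Since $\|A\|_{HS}\le1$, we have $V_n(\mathcal U)\le1$.

Fix a level $\rho\ge n^{-1/2}$. Let $\mathcal M_\rho$ be the set of measurable $m:\mathbb X\to\mathbb H$ with $\|m(x)\|\le n\rho$ for all $x$. A *weight* is a positive semidefinite operator $W$ on $\mathbb H$ of finite rank with $\operatorname{tr}W\le1$. Put

$$F_W(m,u):=\int\|W^{1/2}(K^*m-T)\|\,du+\frac1{n\rho}\int\|m\|^2\,d(Ku), \tag{2.3}$$

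and $F_W(m):=\sup_{u\in\mathcal U}F_W(m,u)$. The first term measures bias in the directions favoured by $W$. The second measures variance in all directions.

**LEMMA 2.1.** *If $\rho^2\ge V_n(\mathcal U)$, then for every weight $W$ there is an $m\in\mathcal M_\rho$ with $F_W(m)\le\frac54\rho$.*

PROOF. We may assume $W\ne0$. Identify the range of $W$ with $\mathbb R^k$, and consider only functions $m$ with values in it. Fix $u\in\mathcal U$ and let $m$ range over $L^2(Ku;\mathbb R^k)$. The first term of (2.3) equals

$$\max_{|a|\le1}\int\langle W^{1/2}a,T-K^*m\rangle\,du=\max_{|a|\le1}\Big\{\operatorname{tr}(W^{1/2}A)-\int\langle W^{1/2}s,m\rangle\,d(Ku)\Big\}.$$

The functions $a$ form a weakly compact convex subset of $L^2(u;\mathbb R^k)$. The minimax theorem, followed by pointwise minimization in $m$, gives

$$\inf_mF_W(m,u)=\max_{|a|\le1}\Big\{\operatorname{tr}(W^{1/2}A)-\frac{n\rho}4\operatorname{tr}(WJ)\Big\}. \tag{2.4}$$

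Write $x=n\operatorname{tr}(WJ)$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(W^{1/2}A)\le\|A(I+nJ)^{-1/2}\|_{HS}\,\{\operatorname{tr}W(I+nJ)\}^{1/2}\le\rho\sqrt{1+x}.$$

Hence (2.4) is at most $\rho\max_{x\ge0}(\sqrt{1+x}-x/4)=\frac54\rho$.

Now set $m$ equal to zero on $\{\|m\|>n\rho\}$. The first term of (2.3) increases by at most $\int_{\{\|m\|>n\rho\}}\|m\|\,d(Ku)$, and the second decreases by at least as much. So the same bound holds for the infimum over the ball of radius $n\rho$ in $L^\infty(\mu;\mathbb R^k)$.

This ball is weak-star compact. The function $F_W(m,u)$ is affine in $u$. In $m$ it is a supremum of weak-star continuous affine functions. A second application of the minimax theorem yields one $m$ that serves all $u\in\mathcal U$. ∎

A *solver* is a measurable rule which, given $\rho$ and $W$, either returns an $m\in\mathcal M_\rho$ with $F_W(m)\le2\rho$ or gives up. It may not give up if some $m\in\mathcal M_\rho$ has $F_W(m)\le\frac54\rho$. It is allowed to use earlier observations.

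Solvers exist. The weights are separable in the metric $\|W^{1/2}-W'^{1/2}\|$. Because $\|K^*m-T\|\le2n\rho$, a move of size $1/(8n)$ in this metric changes $F_W(m)$ by at most $\rho/4$. Take the first member $W'$ of a fixed dense sequence within that distance of $W$. Return a preassigned $m$ with $F_{W'}(m)\le\frac32\rho$ if there is one, and give up otherwise.

We can now define the estimator. Independently for each $t$, draw $Y_t$ from $L(X_t,\cdot)$, so that $Y_t$ has law $u_\theta$. The *run at level $\rho$* starts from $S_0=0$ and proceeds as follows for $t=1,\dots,n$.

1. Form the weight
$$W_t:=\frac{e^{S_{t-1}}-I}{n+\operatorname{tr}(e^{S_{t-1}}-I)}.$$

2. Ask the solver for an $m_t$ with $F_{W_t}(m_t)\le2\rho$. If it gives up, abandon the run.

3. Define functions on $\mathbb S$ by
$$f_t:=K^*m_t-T,\qquad\sigma_t:=\|W_t^{1/2}f_t\|+\frac{\|f_t\|^2}{n\rho},\qquad D_t:=\frac{f_t\otimes f_t}{2n\rho\,\sigma_t},$$
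with $D_t=0$ where $f_t=0$. Put $S_t:=S_{t-1}+D_t(Y_t)$.

A completed run has output

$$\hat T_\rho:=\frac1n\sum_{t=1}^nm_t(X_t). \tag{2.5}$$

The estimator $\hat T$ is the output of the first completed run among the levels $\rho=2^in^{-1/2}$, $i=0,1,\dots$. All runs use the same data. Neither $B$ nor $V_n(\mathcal U)$ has to be known.

**THEOREM 2.1.** *If $\theta$ satisfies (1.2) and $u_\theta\in\mathcal U$, then*

$$\mathbf E_\theta\|\hat T-T\theta\|^2\le CB^2\,V_n(\mathcal U)\log n. \tag{2.6}$$

*If also $\theta\in\mathcal U$, then $B^2$ may be replaced by $B$.*

PROOF. Write $u=u_\theta$ and fix a level $\rho$. If the run is abandoned, set $m_t$, $f_t$, $\sigma_t$ and $D_t$ equal to zero from that step on. These functions are determined by the first $t-1$ pairs $(X_i,Y_i)$. On a completed run, $\hat T_\rho-T\theta=\xi_1+\xi_2$, where

$$\xi_1:=\frac1n\sum_t\Big(m_t(X_t)-\int m_t\,d(K\theta)\Big),\qquad\xi_2:=\frac1n\sum_t\int f_t\,d\theta .$$

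The terms of $\xi_1$ are martingale differences. Since $K\theta\le BKu$ and $\int\|m_t\|^2d(Ku)\le2n\rho^2$,

$$\mathbf E\|\xi_1\|^2\le2B\rho^2. \tag{2.7}$$

From $\|f_t\|^2\le2K^*\|m_t\|^2+2$ and $n\rho^2\ge1$ we obtain $\int\sigma_t\,du\le6\rho$. Put $\bar D_t:=\int D_t\,du$ and $\bar S:=\sum_t\bar D_t$. For a unit vector $v$, the Cauchy–Schwarz inequality and (1.2) give

$$n^2\langle v,\xi_2\rangle^2\le\Big(\sum_t\int\sigma_t\,d|\theta|\Big)\Big(\sum_t\int\frac{\langle v,f_t\rangle^2}{\sigma_t}\,d|\theta|\Big)\le6Bn\rho\cdot2Bn\rho\,\langle v,\bar Sv\rangle .$$

Therefore

$$\|\xi_2\|^2\le12B^2\rho^2\|\bar S\|. \tag{2.8}$$

If $\theta\in\mathcal U$, the first sum is at most $6n\rho$, which saves a factor $B$.

We next bound the observed sum $S_n$. Let $N_t:=n+\operatorname{tr}(e^{S_t}-I)$ and $D:=D_t(Y_t)$. By the definition of $\sigma_t$ we have $\operatorname{tr}D\le\frac12$, and so $e^D\preceq I+2D$. Apply the Golden–Thompson inequality on a finite dimensional space containing the ranges of $S_{t-1}$ and $D$. This gives

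$$N_t\le N_{t-1}+2\operatorname{tr}(e^{S_{t-1}}D)\le N_{t-1}\Big\{1+2\operatorname{tr}(W_tD)+\frac1n\Big\}.$$

Moreover $\operatorname{tr}(W_tD)\le\|W_t^{1/2}f_t(Y_t)\|/(2n\rho)$, whose conditional mean is at most $1/n$. Hence $\mathbf EN_n\le n(1+3/n)^n\le e^3n$. Since $e^{\|S_n\|}\le N_n$, Jensen's inequality yields

$$\mathbf E\|S_n\|\le3+\log n. \tag{2.9}$$

It remains to compare $\bar S$ with $S_n$. Let $P$ be an orthogonal projection of finite rank $d$. On its range put

$$D':=PD_t(Y_t)P,\qquad\bar D':=P\bar D_tP,\qquad\Delta_t:=\tfrac12\bar D'-D'.$$

Then $\|\Delta_t\|\le\frac12$, so $e^{\Delta_t}\preceq I+\Delta_t+\Delta_t^2$. Conditionally on the past,

$$\mathbf E\Delta_t=-\tfrac12\bar D',\qquad\mathbf E\Delta_t^2=\mathbf E(D')^2-\tfrac34(\bar D')^2\preceq\tfrac12\bar D'.$$

Thus the conditional mean of $e^{\Delta_t}$ is at most $I$. The Golden–Thompson inequality, applied $n$ times, gives $\mathbf E\operatorname{tr}\exp(\sum_t\Delta_t)\le d$.

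Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sum_t\Delta_t$. Each $\Delta_t$ has trace norm at most $\frac34$, so $\sum_{i\ge2}e^{\lambda_i}\ge d-1-\frac34n$. It follows that $\mathbf Ee^{\lambda_1}\le2n$, whatever the value of $d$. Now $\frac12\|P\bar SP\|\le\lambda_1+\|S_n\|$. Letting $P$ increase to the identity and using (2.9), we find

$$\mathbf E\|\bar S\|\le8+4\log n. \tag{2.10}$$

By (2.7), (2.8) and (2.10), at every level

$$\mathbf E\big[\|\hat T_\rho-T\theta\|^2\,;\ \text{the run is completed}\big]\le CB^2\rho^2\log n.$$

By Lemma 2.1 the run is always completed at the first level $\rho_*$ with $\rho_*^2\ge V_n(\mathcal U)$, and $\rho_*^2\le4V_n(\mathcal U)$. Summation over the levels $\rho\le\rho_*$ proves the theorem. ∎

For the lower bound let $[u]$ be the set of probability measures $\theta$ with $\frac12u\le\theta\le\frac32u$.

We use the following case of the van Trees inequality (Gill and Levit (1995)). Let $g$ be standard normal in $\mathbb R^k$. Given $g$, let the observations have density $p_g$ with respect to a fixed probability measure, with information matrix $\mathcal I(g)$ per observation. Suppose that $p_g$ is bounded away from zero. Suppose also that $p_g$ and a real function $\tau(g)$ are bounded and continuously differentiable in $g$, with bounded gradients. Then every estimator $\hat\tau$ satisfies

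$$\mathbf E(\hat\tau-\tau(g))^2\ge(\mathbf E\nabla\tau)^\top\big(I+n\mathbf E\,\mathcal I(g)\big)^{-1}(\mathbf E\nabla\tau). \tag{2.11}$$

**THEOREM 2.2.** *For every probability measure $u$ on $\mathbb S$,*

$$R_n([u])\ge\frac c{\log n}\Big(\sqrt{V_n(u)}-\frac2{\sqrt n}\Big)_+^2. \tag{2.12}$$

PROOF. Fix $a$ as in (2.1), and put $\bar a:=\int a\,du$ and $\Lambda^2:=128\log(2n)$. Choose $\varphi\in C^1(\mathbb R)$ with $|\varphi|\le\frac14$, $0\le\varphi'\le1$, and $\varphi'=1$ on $[-\frac18,\frac18]$. Define $\theta_g\in[u]$ by

$$\frac{d\theta_g}{du}:=1+\varphi\Big(\frac{\langle a,g\rangle}\Lambda\Big)-\int\varphi\Big(\frac{\langle a,g\rangle}\Lambda\Big)du .$$

The gradient of this density in $g$ is $\Lambda^{-1}(a-\bar a-e_g)$, where $e_g$ is the function $\{1-\varphi'(\langle a,g\rangle/\Lambda)\}a$ centered under $u$. Each $\langle a(z),g\rangle$ is normal with variance at most one, so

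$$\mathbf E\int|e_g|^2du\le2e^{-\Lambda^2/128}=\frac1n. \tag{2.13}$$

The density $p_g$ of $K\theta_g$ with respect to $Ku$ is the conditional mean of $d\theta_g/du$ given $X$. It lies between $\frac12$ and $\frac32$, and its gradient is $\Lambda^{-1}\{s-\bar a-\mathbf E(e_g\mid X)\}$. The covariance matrix of $s$ is at most $J$. Hence $\mathbf E\,\mathcal I(g)\preceq4\Lambda^{-2}(J+I/n)$, and

$$I+n\mathbf E\,\mathcal I(g)\preceq2(I+nJ).$$

The mean derivative of $g\mapsto T\theta_g$ is $\Lambda^{-1}(A-A_1-A_2)$. Here $A_1=(Tu)\bar a^\top$, and $\|A_2\|_{HS}\le n^{-1/2}$ by (2.13). Since $J\succeq\bar a\bar a^\top$,

$$\|A_1(I+nJ)^{-1/2}\|_{HS}^2\le\bar a^\top(I+n\bar a\bar a^\top)^{-1}\bar a\le\frac1n .$$

Apply (2.11) to the coordinates of $T\theta_g$ in an orthonormal basis, and add. The Bayes risk is at least

$$\frac1{2\Lambda^2}\|(A-A_1-A_2)(I+nJ)^{-1/2}\|_{HS}^2\ge\frac1{2\Lambda^2}\Big(\|A(I+nJ)^{-1/2}\|_{HS}-\frac2{\sqrt n}\Big)_+^2 .$$

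Taking the supremum over $a$ gives (2.12). ∎

**THEOREM 2.3.** *Suppose that $[u]\subset\Theta$ for every $u\in\mathcal U$. Then*

$$V_n(\mathcal U)\le C\{R_n(\Theta)\log n+1/n\}. \tag{2.14}$$

*If moreover every $\theta\in\Theta$ satisfies (1.2) and $u_\theta\in\mathcal U$, then*

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat T-T\theta\|^2\le CB^2(\log n)^2\{R_n(\Theta)+1/n\}. \tag{2.15}$$

PROOF. If $V_n(u)>16/n$, the right side of (2.12) is at least $cV_n(u)/(4\log n)$. This proves (2.14), and (2.15) follows from Theorem 2.1. ∎

## 3. Application to convolution on groups

We first take up Example 1.1, with $\mathcal U$ the set of all distributions on $\mathbb G$. Write $\hat\theta$ for the estimator of Section 2 and $V_n$ for $V_n(\mathcal U)$. No randomization is involved, because $Y_t=X_ty_0^{-1}$.

**THEOREM 3.1.** *For every countable group with at least two elements, every error law $w$ and every $n\ge2$,*

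$$\sup_\theta\mathbf E_\theta\|\hat\theta-\theta\|_2^2\le C\kappa^{-1}V_n\log n\qquad\text{and}\qquad V_n\le CR_n\log n. \tag{3.1}$$

*In particular the maximal risk of $\hat\theta$ is at most $C\kappa^{-1}(\log n)^2R_n$.*

PROOF. The first inequality follows from (1.3) and the last assertion of Theorem 2.1. Even if the $Z_t$ were observed, estimating a distribution on two given points would have minimax risk at least $c/n$. Hence $R_n\ge c/n$, and (2.14) gives the second inequality. ∎

On an infinite group the solver faces infinitely many variables and constraints. We show that only those near the data matter. Cost is counted in real arithmetic, with group operations and values of $w$ available at unit cost. Spectral decompositions, and approximate solutions of second order cone programs, have their usual polynomial cost.

**THEOREM 3.2.** *Let $\mathbb G$ be finitely generated, with word length $|\cdot|$. Let $b\ge1$ satisfy*

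$$\sum_yw(y)\min(1,|y|/b)\le\frac1{4n}, \tag{3.2}$$

*and put $N:=\#\{y:|y|\le2b\}$. For a suitable solver, $\hat\theta$ is obtained in $O(n\log n)$ steps. Each step consists of the spectral decomposition of a symmetric matrix of order at most $n$, and a second order cone program of size polynomial in $nN$, solved to within $\frac14n^{-1/2}$.*

*Consequently the cost is polynomial in $n$ and $\#\mathbb G$ for finite groups. It is polynomial in $n$ for a fixed group of polynomial growth, such as $\mathbb Z^d$, and a fixed $w$ with $\sum_y|y|^\alpha w(y)<\infty$ for some $\alpha>0$. No condition on $\theta$ is needed.*

PROOF. There are $O(\log n)$ runs, because $V_n\le1$. At step $t$ put $O:=\{Y_1,\dots,Y_{t-1}\}$. Let $O_b$ be the set of points within distance $b$ of $O$ in the left invariant word metric. Call $m\in\mathcal M_\rho$ *local* if it takes values in $\ell^2(O)$ and vanishes off $O_b$.

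Our solver returns only local functions, starting with $m_1=0$. By induction, $S_{t-1}$ and $W=W_t$ then have range in $\ell^2(O)$. In particular $W^{1/2}\delta_z=0$ for $z\notin O$. Note also that $F_W(m)=\sup_zF_W(m,\delta_z)$.

Suppose that $F_W(m)\le\frac54\rho$ for some $m\in\mathcal M_\rho$. Projecting the values of $m$ onto $\ell^2(O)$ does not increase $F_W$, so assume that this has been done. Put $\chi(x):=(1-\operatorname{dist}(x,O)/b)_+$. Then $\chi m$ is local, and (3.2) gives

$$\|K^*(\chi m)(z)-\chi(z)K^*m(z)\|\le n\rho\sum_yw(y)|\chi(zy)-\chi(z)|\le\frac\rho4 .$$

Since $\chi(z)W^{1/2}\delta_z=W^{1/2}\delta_z$ for every $z$, it follows that $F_W(\chi m)\le\frac32\rho$.

For any local $m$ and any $z\notin O_{2b}$, condition (3.2) also gives

$$F_W(m,\delta_z)\le2n\rho\,w\{y:|y|>b\}\le\rho/2 .$$

It therefore suffices to minimize $\max_{z\in O_{2b}}F_W(m,\delta_z)$ over local $m$ to within $\rho/4$, and to return the result if its value is at most $2\rho$. This is a second order cone program. The function $m$ has at most $n^2N$ entries, and the maximum has at most $nN$ terms.

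Finally, under the moment condition we may assume $\alpha\le1$ and take $b=O(n^{1/\alpha})$. ∎

We turn to the size of the minimax risk. Call $\varepsilon>0$ *admissible* if, for some $r\ge1$, there is an $r$-dimensional subspace $\mathbb V\subset\ell^1(\mathbb G)$ such that

$$h\in\mathbb V,\quad\|h\|_2\le\varepsilon\quad\Longrightarrow\quad\|h\|_1\le1\quad\text{and}\quad\|h*w\|_1\le\sqrt{r/n}. \tag{3.3}$$

Let $\beta_n$ be the supremum of the admissible numbers. The span of a point mass shows that $\beta_n\ge n^{-1/2}$.

For $r=1$, condition (3.3) defines a modulus of continuity of the inverse operator. For general $r$ it defines a Bernstein width. Such widths are a classical source of lower bounds (Hasminskii and Ibragimov (1990)). Here they also give the upper bound.

**THEOREM 3.3.** *In the setting of Theorem 3.1,*

$$\frac{c\,\kappa}{\log n}\,\beta_n^2\le R_n\le\frac{C(\log n)^2}\kappa\,\beta_n^2. \tag{3.4}$$

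PROOF. By (3.1) it is enough to prove that $\kappa\beta_n^2/18\le V_n\le C\beta_n^2\log n$.

Let $\varepsilon$ and $\mathbb V$ satisfy (3.3), and let $e_1,\dots,e_r$ be an orthonormal basis of $\mathbb V$. Put

$$\mathbf h(z):=\varepsilon r^{-1/2}(e_1(z),\dots,e_r(z)),\qquad h_g:=\langle\mathbf h,g\rangle .$$

By homogeneity, $\|h_g\|_1\le|g|/\sqrt r$ and $\|Kh_g\|_1\le|g|/\sqrt n$. Averaging over a standard normal $g$ gives

$$\sum_z|\mathbf h(z)|\le\sqrt{\pi/2},\qquad\sum_x|K\mathbf h(x)|\le\sqrt{\pi r/(2n)}. \tag{3.5}$$

Let $u_1$ and $u_2$ be the distributions proportional to $|\mathbf h|$ and $|K\mathbf h|$, with $u_2$ arbitrary if $K\mathbf h=0$. Take $u=\frac12(u_1+Lu_2)$ and $a=\mathbf h/(3u)$, with $0/0=0$. Then $|a|\le1$ and $A^*A=\varepsilon^2I/(9r)$. By (1.3) we have $Ku\ge\kappa u_2/2$, and therefore

$$\operatorname{tr}J=\sum_x\frac{|K\mathbf h(x)|^2}{9Ku(x)}\le\frac2{9\kappa}\Big(\sum_x|K\mathbf h(x)|\Big)^2\le\frac r{\kappa n}.$$

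By convexity, $\operatorname{tr}(I+nJ)^{-1}\ge r/(1+1/\kappa)\ge r\kappa/2$. Hence $V_n\ge\kappa\varepsilon^2/18$.

Conversely, fix $u$ and $a$. Put $M:=(I+nJ)^{-1/2}$ and $H:=AM$. Then $Hg=u\langle a,Mg\rangle$ and $KHg=(Ku)\langle s,Mg\rangle$. The Cauchy–Schwarz inequality gives

$$\|Hg\|_1^2\le\langle g,\Sigma g\rangle,\qquad\|KHg\|_1^2\le|g|^2/n, \tag{3.6}$$

where $\Sigma:=M(\int aa^\top du)M$ has trace at most one.

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $H$, and suppose that $\tau_{2r-1}>0$. At most $r-1$ eigenvalues of $\Sigma$ exceed $1/r$. So the span of the first $2r-1$ right singular vectors of $H$ contains an $r$-dimensional subspace on which

$$\langle g,\Sigma g\rangle\le|g|^2/r\qquad\text{and}\qquad\|Hg\|_2\ge\tau_{2r-1}|g| .$$

By (3.6), its image under $H$ satisfies (3.3) with $\varepsilon=\sqrt r\,\tau_{2r-1}$. Thus $\tau_{2r}^2\le\tau_{2r-1}^2\le\beta_n^2/r$.

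Furthermore $H=\sum_zu(z)\,\delta_z(Ma(z))^\top$ has trace norm at most one, so $\tau_i\le1/i$. Use the first bound for $i\le2n$ and the second for $i>2n$. This yields

$$\|H\|_{HS}^2\le2\beta_n^2(1+\log n)+\frac1{2n}.$$

Since $1/n\le\beta_n^2$, the proof is complete. ∎

The worst case may be pessimistic when the input has small support or light tails. The data can be used to exploit this. Let $\mathcal Q$ be a family of subsets of $\mathbb G$ with Vapnik–Chervonenkis dimension at most $d_0$, where $d_0\ge1$. On $\mathbb Z^d$ one may take all bounded and unbounded boxes. Let $n\ge4$, and let $\hat u$ be the empirical law of the first $\lfloor n/2\rfloor$ of the $Y_t$.

The relative deviation inequalities (Boucheron *et al.* (2005), Theorem 5.1) provide an absolute $C_0$ with the following property. For $\eta:=C_0d_0n^{-1}\log n$, with probability at least $1-1/n$,

$$u_\theta(Q)\le2\hat u(Q)+\eta\quad\text{and}\quad\hat u(Q)\le2u_\theta(Q)+\eta,\qquad Q\in\mathcal Q. \tag{3.7}$$

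Let $\Theta_n(\theta)$ consist of the distributions $\theta'$ with $\theta'(Q)\le6u_\theta(Q)+5\eta$ for all $Q\in\mathcal Q$.

**THEOREM 3.4.** *There is an estimator $\check\theta$, depending only on $w$ and $\mathcal Q$, such that for every distribution $\theta$ and every $n\ge4$,*

$$\mathbf E_\theta\|\check\theta-\theta\|_2^2\le C\kappa^{-2}(\log n)^2\{R_n(\Theta_n(\theta))+1/n\}. \tag{3.8}$$

PROOF. Apply the estimator of Section 2 to the remaining $n'\ge n/2$ observations, with

$$\mathcal U:=\{u:u(Q)\le2\hat u(Q)+\eta\ \text{ for all }Q\in\mathcal Q\},$$

and project the result onto the unit ball of $\ell^2$. Failure of (3.7) contributes at most $4/n$ to the risk.

On the event (3.7) we have $u_\theta\in\mathcal U$, and $[u]\subset\Theta_n(\theta)$ for all $u\in\mathcal U$. Also $V_{n'}(\mathcal U)\le2V_n(\mathcal U)$ by (2.2). Now use (2.6), conditionally on $\hat u$, and then (2.14). ∎

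Finally let $\mathbb G$ be a second countable locally compact Abelian group, written additively. Densities and norms refer to Haar measure. Fix a probability density $\phi\in L^2$. Fix also a positive probability density $\psi$ such that

$$\inf\{\psi(x-y)/\psi(x):x\in\mathbb G,\ y\in Q\}>0\qquad\text{for every compact }Q. \tag{3.9}$$

One may take $\psi$ constant on a compact group, as in Example 1.2 on $\mathbb R^d$, and proportional to $\max(1,|x|_p)^{-2}$ on $\mathbb Q_p$. Every probability measure $\pi$ charges some compact set, so $\kappa_\psi(\pi):=\inf(\psi*\pi)/\psi$ is positive. Define

$$\Theta(\phi,B):=\{\theta\text{ a probability density}:\ \theta=\phi*v\text{ for some }v\text{ with }|v|\le B\,\psi*\theta\}. \tag{3.10}$$

The Fourier transforms of these densities satisfy $|\tilde\theta|\le B|\tilde\phi|$, an envelope condition of the kind used by van Rooij and Ruymgaart (2001). The Bessel kernel $\phi$ gives Example 1.2 on $\mathbb R^d$. On $\mathbb T^d$ it gives the densities with $\|(1-\Delta)^{s/2}\theta\|_\infty\le B$.

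**THEOREM 3.5.** *Assume (3.9), let $B\ge3/\kappa_\psi(\psi*\phi)$, and let $w$ be any probability measure on $\mathbb G$. Let $R_n^\phi$ be the minimax risk over $\Theta(\phi,B)$, in squared $L^2$ loss, for a sample from $w*\theta$. The construction of Section 2 gives an estimator with*

$$\sup_{\theta\in\Theta(\phi,B)}\mathbf E_\theta\|\hat\theta-\theta\|_2^2\le C\Big(\frac{B\log n}{\kappa_\psi(w)}\Big)^2\Big\{R_n^\phi+\frac{\|\phi\|_2^2}n\Big\}. \tag{3.11}$$

PROOF. Regard $v$ as the input. Let $K$ be convolution with $w*\phi$, let $L$ be convolution with $\psi$, and put $T(z)=\phi(\cdot-z)/\|\phi\|_2$. Then $Tv=\theta/\|\phi\|_2$. Let $\mathcal U$ consist of the densities $\psi*\pi$ with $\pi$ a probability measure.

For $\theta\in\Theta(\phi,B)$ we have $u_v=\psi*w*\theta\in\mathcal U$, and

$$|v|\le B\,\psi*\theta\le\frac B{\kappa_\psi(w)}\,u_v .$$

So (1.2) holds with constant $B/\kappa_\psi(w)$.

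Conversely, let $u=\psi*\pi$ and $v\in[u]$. Then $\theta=\phi*v$ is a probability density, and

$$\psi*\theta\ge\tfrac12\,\psi*(\psi*\phi)*\pi\ge\tfrac12\kappa_\psi(\psi*\phi)\,u\ge\tfrac13\kappa_\psi(\psi*\phi)\,v .$$

Hence $\theta\in\Theta(\phi,B)$, and Theorem 2.3 applies. ∎

## 4. Some examples

All examples are instances of Example 1.1, with $K$ a normal operator on $\ell^2$. In the first, (1.4) has the right order. In the second and third it is far too large. The fourth shows that the theory needs a condition such as (1.2).

At a point mass, spectral cut-off at $\alpha$ has squared bias $\nu[0,\alpha)$. Its variance there is at least $n^{-1}(\int_{[\alpha,\infty)}\lambda^{-1}d\nu-1)$. Its maximal risk is therefore at least $I_n-1/n$, for every $\alpha$.

To bound $\beta_n$ we use a simple criterion. Suppose that $M:\ell^1\to\ell^2$ is linear with norm at most $\gamma$, and that $\|MKh-h\|_\infty\le\eta\|h\|_1$ for all $h$. Then

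$$\beta_n^2\le\frac{\pi\gamma^2}{2n}+2\eta. \tag{4.1}$$

To see this, take $h_g$ as in the proof of Theorem 3.3, with $g$ standard normal. Then $\mathbf E\|h_g\|_1^2\le1$, and $\langle h_g,M\delta_x\rangle$ has standard deviation at most $\varepsilon\gamma/\sqrt r$. By (3.5),

$$\varepsilon^2=\mathbf E\|h_g\|_2^2\le\sum_x\mathbf E\big[\langle h_g,M\delta_x\rangle\,Kh_g(x)\big]+\eta\le\varepsilon\gamma\sqrt{\frac\pi{2n}}+\eta,$$

which implies (4.1).

*Example 4.1.* Let $\mathbb G=\mathbb Z$, and let $w$ be binomial with parameters $k$ and $\frac12$. Then $I_n$ has order $n^{-1/(2k)}$. Take $h(x)=(-1)^xb^{-1}\chi(x/b)$, where $\chi$ is a smooth bump and $b=n^{1/(2k)}$. Then $\|h\|_1=O(1)$ and $\|h*w\|_1=O(n^{-1/2})$, while $\|h\|_2^2$ has order $1/b$. So $\beta_n^2$ is at least of order $I_n$. Cut-off at $\alpha=1/n$ has maximal risk at most $I_n$, because $|\tilde\theta|\le1$. In this case (3.4) agrees with the spectral rate.

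*Example 4.2.* Let $\mathbb G=\mathbb Z_2^d$ with $d=2k$, and let the error flip one coordinate chosen at random. Then $\kappa=1/d$. The Fourier transform of $w$ vanishes on the characters of weight $k$. Hence spectral cut-off has maximal risk at least $\binom dk2^{-d}\ge c/\sqrt d$, for every $n$.

Put $j_0=\lfloor(k-1)/2\rfloor$. For $0\le j\le j_0$ let $q$ take the value $(-1)^j/\binom{k-1}j$ on the points of weight $2j+1$, and let $q$ vanish elsewhere. At a point of weight $t$,

$$Kq=\frac{t\,q(t-1)+(d-t)\,q(t+1)}d .$$

So $Kq=\delta_0$ except at weight $2j_0+2$, where $|Kq|\le1/\binom{k-1}{j_0}\le d\,2^{-d/2}$. By Vandermonde's identity and the log-concavity of binomial coefficients,

$$\binom d{2j+1}\le d\binom{d-2}{2j}\le d(2j+1)\binom{k-1}j^2 .$$

Thus $\|q\|_2^2\le d^3$, and (4.1) applies with $M$ equal to convolution with $q$.

In the other direction let $e_i$ be the unit vectors, and let $h$ be the convolution of the $k$ functions $\delta_{e_{2i-1}}-\delta_{e_{2i}}$. Then $Kh=0$ and $\|h\|_2^2=2^{-d/2}\|h\|_1^2$. Altogether

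$$\max\Big(\frac1n,\,2^{-d/2}\Big)\le\beta_n^2\le C\Big(\frac{d^3}n+d\,2^{-d/2}\Big). \tag{4.2}$$

Up to powers of $d$ and $\log n$, both $R_n$ and the maximal risk of $\hat\theta$ equal $n^{-1}+2^{-d/2}$.

*Example 4.3.* Let $\mathbb G$ be a free group on $k\ge2$ generators, and put $q=2k-1$. Let $w$ have finite support and depend only on word length. Then $K$ is a polynomial in the adjacency operator $\mathsf A$ of the Cayley tree. The $\ell^2$ spectrum of $\mathsf A$ is $[-2\sqrt q,2\sqrt q]$, and its spectral measure has a positive continuous density near zero (Kesten (1959)). If the error consists of $j$ steps of simple random walk, $I_n$ is therefore of order $n^{-1/(2j)}$.

Orient the tree towards an end, and let $Ph(x)$ be the value of $h$ at the parent of $x$. Then $\mathsf A=P+P^*$ and $P^*P=qI$, and $P^*$ is a contraction of $\ell^1$. Each $\lambda$ in the spectrum equals $\zeta+\bar\zeta$ for some $\zeta$ with $|\zeta|=\sqrt q$. We have

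$$\mathsf A-\lambda=(I-\zeta P^*/q)(P-\bar\zeta),\qquad q^{-1}P^*(P-\bar\zeta)=I-\bar\zeta P^*/q .$$

Since $|\zeta|/q<1$, Neumann series give $\mathsf A-\lambda$ a bounded left inverse on $\ell^1$.

Write $K=K_1K_2$, where $K_1$ collects the linear factors whose roots lie in the spectrum. Then $K_1$ has a bounded left inverse $M_1$ on $\ell^1$, and $K_2$ is invertible on $\ell^2$. The real part $M$ of $K_2^{-1}M_1$ satisfies the criterion with $\eta=0$. So $\beta_n^2$ has order $1/n$ for every such $w$, however ill-posed the problem is in $\ell^2$. Here $n^{-1}\sum_tM\delta_{X_t}$ attains the rate $1/n$ exactly. The general estimator comes within logarithms of it without being told about the tree.

*Example 4.4.* Let $\mathbb G=\mathbb Z_2^d$ with $d=2n+2$, and put $N=2^d$. Let $w$ be uniform on the set $\{x_1x_2+\dots+x_{d-1}x_d=0\}$, which has $(N+\sqrt N)/2$ elements. This is a variant of the Hadamard response of Acharya *et al.* (2019). We have $w\le2/N$, and $|\tilde w|\ge1/(2\sqrt N)$ at every character.

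For all $u$ and $a$ it follows that

$$\langle g,Jg\rangle\ge\tfrac12N\|KAg\|_2^2\ge\tfrac18\|Ag\|_2^2 .$$

The singular values $\tau_i$ of $A$ have sum at most one, so

$$\|A(I+nJ)^{-1/2}\|_{HS}^2\le\sum_i\frac{\tau_i^2}{1+n\tau_i^2/8}\le\sqrt{\frac2n}.$$

On the other hand, let $\theta$ be a uniformly chosen point mass. Each observation carries at most one bit about it, so Fano's inequality gives $R_n\ge\frac14$. Hence $R_n/V_n\ge c\sqrt n$. The factor involving $B$ in Theorem 2.1 therefore cannot be replaced by any power of $\log n$.

## References

Acharya, J., Sun, Z. and Zhang, H. (2019). Hadamard response: Estimating distributions privately, efficiently, and with little communication, *Proc. 22nd International Conference on Artificial Intelligence and Statistics*.

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels, *IEEE Trans. Inform. Theory*, **48**, 569–579.

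Arora, S. and Kale, S. (2016). A combinatorial, primal-dual approach to semidefinite programs, *J. ACM*, **63**, Article 12.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors, *Ann. Statist.*, **49**, 615–649.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances, *ESAIM Probab. Stat.*, **9**, 323–375.

Delaigle, A. and Meister, A. (2011). Nonparametric function estimation under Fourier-oscillating noise, *Statist. Sinica*, **21**, 1065–1092.

Dong, Y., Hopkins, S. B. and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection, *Advances in Neural Information Processing Systems*, **32**.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II, *Ann. Statist.*, **19**, 633–667.

Fan, K. (1953). Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42–47.

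Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution, *Ann. Statist.*, **35**, 1535–1558.

Hasminskii, R. and Ibragimov, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory, *Ann. Statist.*, **18**, 999–1010.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming, *Ann. Statist.*, **37**, 2278–2300.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, *Ann. Statist.*, **46**, 1603–1629.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations, *Electron. J. Stat.*, **14**, 458–502.

Kesten, H. (1959). Symmetric random walks on groups, *Trans. Amer. Math. Soc.*, **92**, 336–354.

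Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring, *Proc. 33rd Conference on Learning Theory*.

Neykov, M. (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies, arXiv:2512.22714.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales, *Electron. Commun. Probab.*, **16**, 262–270.

Tsuda, K., Rätsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection, *J. Mach. Learn. Res.*, **6**, 995–1018.

van Rooij, A. C. M. and Ruymgaart, F. H. (2001). Abstract inverse estimation with application to deconvolution on locally compact Abelian groups, *Ann. Inst. Statist. Math.*, **53**, 781–798.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression, *Ann. Statist.*, **41**, 2149–2175.
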